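\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algpseudocode}
\usepackage[round]{natbib}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\Hel}{\mathrm{Hel}}
\newcommand{\poly}{\mathsf{poly}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\rank}{rank}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}

\title{Magnitude Pruning with Langevin Noise Compresses\\ Deep Networks to Their Effective Dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Magnitude pruning ignores the curvature of the loss, yet it compresses deep networks very well when it is interleaved with stochastic gradient MCMC. We prove that Langevin noise supplies the missing information. On a smooth non-convex loss, stochastic gradient Langevin dynamics that slowly discards near-zero weights follows a path of spike-and-slab priors. Lowering the inclusion probability to $\delta$ costs at most $\frac32D\log(1/\delta)$ nats of the evidence lower bound, where $D$ is a layerwise effective dimension averaged over the run. The constant is optimal, the number of gradient steps is polynomial, and the chain is not required to mix. As a consequence, if the layerwise curvature is dominated by a matrix of rank $r$ plus a matrix with diagonal entries at most $b$, then any trained network $\beta^\circ$ is compressed to $O(m)$ weights with loss $O(L(\beta^\circ))+\widetilde O(b\|\beta^\circ\|_1^2/m)$, once $m$ exceeds $r$ by a logarithmic factor. This is optimal up to logarithms, and it fails for iterative magnitude pruning without noise. We also show that every equilibrium of the empirical Bayes equations keeps at most four times the effective number of weights.
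\end{abstract}

\section{Introduction}

Stochastic gradient Langevin dynamics (SGLD) \citep{WT11} turns stochastic gradient descent into a sampler. Its global guarantees on non-convex losses \citep{RRT17} depend on a mixing time that can be exponential in the number of weights. In polynomial time one can only count on a local form of stationarity \citep{BCESZ22,LMRRW24}.

One striking use of such samplers is compression. \citet{DZLL19} combined stochastic gradient MCMC, spike-and-slab priors tuned by empirical Bayes, and gradual magnitude pruning. They retained $91.68\%$ accuracy on CIFAR10 with a Resnet20 at $90\%$ sparsity. Their analysis assumes a globally attracting equilibrium for the hyperparameters and does not include the pruning step. That step is the puzzling one. The damage done by deleting a weight depends on the inverse Hessian \citep{HS92}: a small weight can be indispensable and a large one redundant. Nevertheless, magnitude pruning during training \citep{HPTD15,ZG17} competes with far more elaborate methods \citep{GEH19}. \citet{EKT20} ask why magnitude is a good signal at all.

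The available answers need special structure. \citet{EKT20} treat linear models under a null-space condition. \citet{QK21} remove a vanishing fraction of independent random weights, and \citet{K26} studies one-shot pruning. Analyses of pruning during training keep the pruning error as a term of the bound \citep{LSBDJ20} or assume a sparse Polyak--\L{}ojasiewicz inequality \citep{PIVA21}. More is known for other algorithms. Maurey's sampling argument \citep{P81} gives excess loss of order $1/m$ with $m$ weights. \citet{EGM25} remove a constant fraction of the weights of a wide network by a randomized greedy rule, and \citet{VH26} compress mean-field Bayesian networks by an explicit construction. Rates governed by an effective dimension are known for methods that compute with a Gram matrix, in quadrature \citep{B17,HOL22} and in pruning \citep{S20}. Samplers that both delete and restore weights have also been analyzed, through their stationary laws \citep{BKML18,BGMS23}.

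We show that rates governed by an effective dimension are attained on non-convex losses by a rule that uses only stochastic gradients and magnitudes. There are four contributions.
\begin{itemize}
\item We prove that SGLD with slow magnitude pruning preserves the evidence lower bound (ELBO) up to $\frac32D\log(1/\delta)$ (Theorem~\ref{th:main}). To our knowledge, this is the first polynomial-time guarantee of this kind for magnitude pruning. It assumes no convexity, mixing, incoherence or planted sparse model.
\item We deduce a compression bound for an arbitrary trained network, in which the $r$ stiffest directions of the loss enter only through their number and a logarithm (Theorem~\ref{th:compress}).
\item We bound the number of weights that empirical Bayes retains, at every equilibrium, by four times the effective dimension (Theorem~\ref{th:eb}).
\item We show that the constant $\frac32$ is optimal, that the compression rate is optimal up to logarithms, and that noiseless iterative magnitude pruning does not attain it (Proposition~\ref{pr:sharp}).
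\end{itemize}

\section{Stochastic Gradient MCMC and the Free Energy}

Let $\beta\in\R^p$ be the weights, $L(\beta)=\frac1N\sum_{i=1}^N\ell_i(\beta)$ the training loss with $\ell_i\ge0$, and $\tau>0$ the inverse temperature. With independent priors $\N(c_j,v_j)$ and learning rate $\epsilon$, SGLD draws a uniform index $i$ and updates
\begin{equation}\label{eq:sgld}
\beta_j\leftarrow\beta_j-\epsilon\Big(\tau\,\partial_j\ell_i(\beta)+\frac{\beta_j-c_j}{v_j}\Big)+\N(0,2\epsilon).
\end{equation}
The \emph{free energy} of a law $\mu$ relative to a prior $\nu$ is
\[
F(\mu)=\tau\,\E_\mu L+\KL(\mu\|\nu).
\]
This is the negative ELBO. Its minimum $-\log\int e^{-\tau L}d\nu$ is attained by the posterior. The free energy controls accuracy and sparsity together. If $\nu$ is a product law with $\nu(\beta_j\ne0)=\delta_j$, then for every index set $I$,
\begin{equation}\label{eq:control}
\E_\mu L\le F(\mu)/\tau,\qquad \E_\mu\|\beta_I\|_0\le F(\mu)+(e-1)\sum_{j\in I}\delta_j .
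\end{equation}
The second bound is the inequality $\E_\mu g\le\KL(\mu\|\nu)+\log\E_\nu e^g$ with $g=\|\beta_I\|_0$.

\section{Magnitude Pruning via Langevin Dynamics}

\subsection{A path of spike-and-slab priors}

As in \citet{DZLL19}, the indices are split into sparse layers $\mathcal X_1,\dots,\mathcal X_H$ and a possibly empty set $\mathcal C$ of weights that are trained but never pruned. Fix an initial variance $v_0>0$, a horizon $T>0$, an anchor $\beta^\circ\in\R^p$ and a scale $s>0$. For a small $\rho>0$ and $0\le k\le K=\lceil T/\rho\rceil$, put
\[
v_{kj}=v_k=v_0e^{\rho k},\qquad c_{kj}=\sign(\beta_j^\circ)\,\big(|\beta_j^\circ|-v_k/s\big)_+\qquad(j\notin\mathcal C).
\]
For $j\in\mathcal C$ put $v_{kj}=\sigma_0^2$ and $c_{kj}=0$. We call $j$ \emph{exposed} at step $k$ if $j\notin\mathcal C$ and $c_{kj}=0$. An exposed index stays exposed. Define
\[
\delta_{kj}=e^{-\rho\,\#\{i<k:\ j\text{ is exposed at step }i\}},\qquad
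\nu_k=\bigotimes_{j=1}^p\big[(1-\delta_{kj})\,\mathrm{Dirac}_0+\delta_{kj}\,\N(c_{kj},v_{kj})\big],
\]
and let $F_k$ be the free energy relative to $\nu_k$.

In the \emph{plain case} $\beta^\circ=0$, $s=1$, the sparse layers are exposed from the start and the slab is ordinary weight decay. Its variance grows in inverse proportion to the inclusion probability $e^{-\rho k}$. A nonzero anchor will let us start from a single trained network.

\subsection{Effective dimension}

\begin{assumption}[Polynomial growth]\label{as:growth}
Each $\ell_i\ge0$ is smooth, and $\|\nabla\ell_i(\beta)\|+\|\nabla^2\ell_i(\beta)\|\le M(1+\|\beta\|)^a$.
\end{assumption}

\begin{assumption}[Layerwise curvature]\label{as:curv}
For each sparse layer $l$ there is a positive semidefinite matrix $A_l(\beta)$, depending only on the weights outside $\mathcal X_l$, such that the diagonal block of the Hessian satisfies
\[
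-A_l(\beta)\preceq\nabla^2_{\mathcal X_l}L(\beta)\preceq A_l(\beta).
\]
Moreover, $\|A_l(\beta)-A_l(\beta')\|\le M(1+\|\beta\|+\|\beta'\|)^a\|\beta-\beta'\|$.
\end{assumption}

Section~\ref{sec:deep} verifies both assumptions for deep networks. Given a set $S$ of surviving indices and a variance $v$, let $B_l$ be the principal submatrix of $2\tau vA_l(\beta)$ on $S\cap\mathcal X_l$. The \emph{effective dimension} is
\begin{equation}\label{eq:deff}
d(S,\beta;v)=\sum_l d_l(S,\beta;v),\qquad d_l(S,\beta;v)=\tr\big[B_l(I+B_l)^{-1}\big].
\end{equation}
This is the number of well-determined parameters of \citet{M92}, with $2A_l$ in place of the Hessian. It is at most $\sum_l\rank A_l$, however large the curvature is.

\subsection{Pruning strategy}

Algorithm~\ref{alg} removes a weight once it has spent a geometrically distributed number of steps below a small threshold. It never restores a weight and never evaluates $A_l$. One small number $\alpha$ sets the threshold $\theta$, the learning rate, the speed of the schedule and the removal probability $q$:
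\begin{equation}\label{eq:param}
\PP\big(|\N(0,1)|\le\theta\big)=\alpha,\qquad\epsilon=\alpha^2,\qquad\rho=\alpha^{7/2},\qquad q=(1-e^{-\rho})/\alpha .
\end{equation}
We write $d_k=d(S_k,\beta^{(k+1/2)};v_k)$ for the effective dimension at step $k$.

\begin{algorithm}[ht]
\caption{SGLD with magnitude pruning}\label{alg}
\begin{algorithmic}
\State \textbf{Initialize:} $\beta^{(0)}\sim\mu_0$ and $S_0=\{1,\dots,p\}$.
\For{$k=0,\dots,K-1$}
\State \textbf{Sampling:} apply \eqref{eq:sgld} with $(c_{kj},v_{kj})$ to the coordinates $j\in S_k$ of $\beta^{(k)}$, giving $\beta^{(k+1/2)}$.
\State \textbf{Pruning:} select each exposed $j\in S_k$ with $|\beta_j^{(k+1/2)}|\le\theta\sqrt{v_k}$ independently with probability $q$.
\State Set the selected weights to zero and delete their indices, giving $\beta^{(k+1)}$ and $S_{k+1}$.
\EndFor
\end{algorithmic}
\end{algorithm}

\section{Compression Analysis}

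By the Savage--Dickey identity \citep{D71,FP11}, the posterior density of a weight at zero, divided by its prior density there, is the Bayes factor for deleting it. A Langevin chain in equilibrium therefore visits small magnitudes at a rate that already accounts for retraining all the other weights. We bound the cost of acting on these visits by the effective dimension. We then replace equilibrium by a dichotomy: either a sampling step lowers the free energy enough to pay for the pruning step, or the chain is locally in equilibrium.

\begin{theorem}[Pruning preserves the ELBO]\label{th:main}
Under Assumptions~\ref{as:growth} and~\ref{as:curv}, there are constants $C_1,C_2$ depending only on $a$ with the following property. Let $\eta\in(0,1)$, and let $\Lambda\ge2$ be an upper bound on
\[
p,\ M,\ \tau,\ T,\ v_0e^T,\ 1/v_0,\ \sigma_0^{\pm2},\ \|\beta^\circ\|_1,\ 1/s,\ 1/\eta,\ F_0(\mu_0).
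\]
Run Algorithm~\ref{alg} with $\alpha=\Lambda^{-C_1}$, so that $K$ is polynomial in $\Lambda$. With probability at least $1-\eta$, all iterates have norm at most $\Lambda^{C_2}$. For every $k\le K$, the law of $\beta^{(k)}$ is within total variation distance $\eta$ of a law $\hat\mu_k$ such that
\begin{equation}\label{eq:main}
F_k(\hat\mu_k)\le F_0(\mu_0)+\frac{\|\beta^\circ\|_1}{2s}+\frac32\,\rho\sum_{i<k}\E\,d_i+\eta .
\end{equation}
\end{theorem}

In the plain case, put $\delta=e^{-\rho K}$ and $D=K^{-1}\sum_{k<K}\E d_k$. The bound reads
\[
F_K(\hat\mu_K)\le F_0(\mu_0)+\tfrac32D\log(1/\delta)+\eta .
\]
Take $T=\log p$. By \eqref{eq:control}, the sparse layers end with $O(1+F_0(\mu_0)+D\log p)$ weights on average, and the expected loss is of the same order divided by $\tau$. The initial law may lie in any basin of the loss. The theorem preserves the ELBO that dense training has reached, whether or not it is globally optimal.

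The next result starts from an arbitrary weight vector. Weights that are not to be pruned are now held fixed and regarded as part of $L$, so that $\mathcal C=\emptyset$.

\begin{theorem}[Compression of a trained network]\label{th:compress}
Under Assumptions~\ref{as:growth} and~\ref{as:curv}, there are constants $C_3,C_4$ depending only on $a$ with the following property. Let $\beta^\circ\ne0$, $\lambda>0$ and $0<\eta<1/p$. Let $\Lambda_0\ge2$ be an upper bound on $p$, $M$, $\|\beta^\circ\|_1^{\pm1}$, $1/\lambda$ and $1/\eta$, and put $T=C_3\log\Lambda_0$. Suppose that at every $\beta$ with $\|\beta\|\le\Lambda_0^{C_4}$ there are positive semidefinite matrices $A',A''$, which may depend on $\beta$, such that
\begin{equation}\label{eq:split}
\mathrm{diag}\big(A_1(\beta),\dots,A_H(\beta)\big)\preceq A'+A'',\qquad\rank A'\le r,\qquad\max_jA''_{jj}\le b .
\end{equation}
Let $\zeta\in(0,1]$ and $m\le p$ satisfy
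\[
m\ge\frac{(r+1)T}{\zeta},\qquad\lambda\ge\max\Big\{L(\beta^\circ),\ \frac{b\,\|\beta^\circ\|_1^2\,T}{\zeta^2m}\Big\}.
\]
Run Algorithm~\ref{alg} as in Theorem~\ref{th:main}, with
\[
\tau=\frac m\lambda,\qquad s=\frac{\|\beta^\circ\|_1}{\zeta m},\qquad v_0=\frac{\|\beta^\circ\|_1^2}{\zeta m^2}\,e^{-T},\qquad\mu_0=\nu_0 .
\]
The number of steps is polynomial in $\Lambda_0$, and the output is within total variation distance $\eta$ of a law under which
\begin{equation}\label{eq:compress}
\E\|\beta\|_0\le36\,m,\qquad\E L(\beta)\le L(\beta^\circ)+33\,\zeta\lambda .
\end{equation}
\end{theorem}

For $r=0$ this is Maurey's rate up to a logarithm. In general, $r$ directions can be discarded from the curvature at a price of $O(T)$ weights each. The algorithm is not told which directions these are.

The same mechanism determines how much sparsity a self-adaptive prior learns. Give the $p_l=|\mathcal X_l|$ weights $\beta_l$ of layer $l$ independent priors $(1-\delta)\mathrm{Dirac}_0+\delta\N(0,v)$, and give the remaining weights any prior independent of these. With a $\mathrm{Beta}(1,p_l)$ hyperprior on $\delta$, as in the regression experiment of \citet{DZLL19}, the equilibria of EM and of its stochastic approximation solve
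\begin{equation}\label{eq:eb}
\delta=\frac{\E\|\beta_l\|_0}{2p_l-1},\qquad v=\frac{\E\|\beta_l\|^2}{\E\|\beta_l\|_0},
\end{equation}
where $\E$ is the posterior expectation for the likelihood $e^{-\tau L}$.

\begin{theorem}[Sparsity learned by empirical Bayes]\label{th:eb}
Under Assumptions~\ref{as:growth} and~\ref{as:curv}, let $p_l\ge3$. Every solution $(\delta,v)\in(0,1)\times(0,\infty)$ of \eqref{eq:eb} satisfies
\[
\E\|\beta_l\|_0\le4\,\E\,d_l(\mathrm{supp}\,\beta,\beta;v).
\]
\end{theorem}

The proofs borrow several ideas. Tracking the free energy along a schedule is standard in nonequilibrium thermodynamics \citep{J97}. Adding a Gaussian observation to obtain log-concave components is the Hubbard--Stratonovich transform; see \citet{BB19} and, for network posteriors, \citet{MB24}. Combining such decompositions with local stationarity follows \citet{LMRRW24}. Hiding gradient noise in the injected Gaussian noise follows \citet{DNR23}. Random walks that freeze coordinates appear in discrepancy theory \citep{LM15} and in quantization \citep{C25}, where the constraints are enforced by explicit projections. The main new step is the bound on the cost of pruning in Lemmas~\ref{le:one}--\ref{le:step}.

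\section{Applications}

\subsection{Linear regression: optimality and the role of noise}

By \emph{iterative magnitude pruning} we mean repeatedly deleting a surviving weight of least magnitude and retraining the others to convergence by gradient flow.

\begin{proposition}\label{pr:sharp}
The following hold for least squares losses.
\begin{enumerate}
\item[(a)] For all $T,\gamma>0$ and $1\le r\le p$, there is an instance of the plain case with $d\le r$ in which every law $\mu$ satisfies $F_K(\mu)\ge F_0(\mu_0)+(\frac32-\gamma)\,r\log(1/\delta)$.
\item[(b)] For $p\ge2m$, there is an instance of \eqref{eq:split} with $r=0$ and $L(\beta^\circ)=0$ in which every vector with at most $m$ nonzero weights has loss at least $b\|\beta^\circ\|_1^2/(8m)$. When $b=0$, keeping fewer than $r$ weights can force an arbitrarily large loss.
\item[(c)] Let $r\ge1$ and $m_1=\lceil Cr\log p\rceil$ for a large absolute constant $C$, and suppose $p>r+2m_1$. There is an instance with unit-norm features, $L(\beta^\circ)=0$ and $\|\beta^\circ\|_1\le2$ in which iterative magnitude pruning to $m_1$ weights has loss at least $r/(8m_1^2)$. On the same instance, with probability at least $3/4$, Algorithm~\ref{alg} returns in polynomial time at most $m_1$ weights with loss $O(p^{-10})$.
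\end{enumerate}
\end{proposition}

In (c) the Hessian has rank $r+1$, and yet the noiseless method improves on the rate $1/m_1$ by at most a logarithm.

\subsection{Deep networks}\label{sec:deep}

Consider a fully connected, convolutional or residual network of fixed depth with the cross-entropy loss. Let the activation be smooth with bounded first and second derivatives, for example tanh, softplus or GELU. Layer $l$ affects the loss only through its pre-activations, so
\[
\ell_i(\beta)=\Psi_{il}(X_{il}\beta_l),
\]
where the matrix $X_{il}$ and the function $\Psi_{il}$ depend only on the other layers. By the chain rule, $\|\nabla^2\Psi_{il}\|\le\kappa_l$ everywhere, with $\kappa_l$ a polynomial in the norms of the later layers. Both assumptions therefore hold with
\begin{equation}\label{eq:net}
A_l=\kappa_lX_l^\top X_l,
\end{equation}
where $X_l$ stacks the matrices $X_{il}/\sqrt N$.

Suppose that every column of $X_l$ is within distance $\Delta_l$ of a subspace of dimension $r_l$, with orthogonal projection $P$. Writing $X_l^\top X_l=X_l^\top PX_l+X_l^\top(I-P)X_l$ gives \eqref{eq:split} with
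\begin{equation}\label{eq:rb}
r=\sum_lr_l,\qquad b=\max_l\kappa_l\Delta_l^2 .
\end{equation}
For a fully connected layer whose input activations lie within $\Delta_l$, in root mean square, of an $r'$-dimensional space of functions, $r_l$ is $r'$ times the number of output neurons. The average fan-in can thus be reduced to $\widetilde O(r')$. If a single layer is pruned, then $A_l$ is constant and \eqref{eq:split} is a property of the trained network alone, although the loss is still non-convex.

\subsection{Residual network compression}

In the next example all layers are pruned together, and \eqref{eq:split} holds automatically. For an input $x_0\in[-1,1]^n$, let
\[
x_l=\tanh\Big(x_{l-1}+\sum_j\beta_{lj}\,u_{lj}\tanh\langle w_{lj},(x_{l-1},1)\rangle\Big),\qquad l=1,\dots,H .
\]
The vectors $u_{lj}$ and $w_{lj}$ are fixed, with $\|u_{lj}\|\le1$ and $\|w_{lj}\|_1\le W$. Pruning the gate $\beta_{lj}$ removes a whole unit. Let each $\ell_i$ be a smooth nonnegative function of $x_H$ whose first two derivatives are bounded by $W$ on the cube.

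\begin{corollary}\label{co:res}
There is $C=C(n,H,W)$ with the following property. Let $\beta^\circ\ne0$, $\lambda\ge L(\beta^\circ)$, $\lambda>0$, $\zeta\in(0,1]$ and $0<\eta<1/p$. Put $\Lambda_1=2+p+\|\beta^\circ\|_1+\|\beta^\circ\|_1^{-1}+\lambda^{-1}+\eta^{-1}$, and suppose that
\[
m=\lceil C\zeta^{-1}\log^{n+1}\Lambda_1\rceil\le p .
\]
Then Algorithm~\ref{alg} achieves \eqref{eq:compress}, up to total variation distance $\eta$, in a number of steps polynomial in $\Lambda_1$.
\end{corollary}

The number of surviving units is polylogarithmic in the width and in $1/\lambda$, for every data set of any size.

\section{Conclusion}

Under Langevin noise, the time that a weight spends near zero measures how well the other weights can replace it. Pruning on this signal loses only an effective dimension's worth of evidence for each constant factor of sparsity, and local stationarity is enough for this conclusion. The results have three limits. The polynomial running time has a large degree. The activations must be smooth, and the curvature bound must be uniform in the weights of each layer. Finally, we analyze a threshold rule with a scheduled Gaussian slab, whereas \citet{DZLL19} delete a scheduled fraction of the weights and learn a Gaussian--Laplace prior; we make no claim about that exact implementation.

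\newpage
\appendix
\begin{center}\Large\textbf{Supplementary Material}\end{center}

Appendix~\ref{app:tools} lists the known results that we use. Appendix~\ref{app:main} proves the three theorems, and Appendix~\ref{app:ex} treats the applications.

\section{Standard Tools}\label{app:tools}

\textbf{Log-concavity} \citep{BL76}. Let $e^{-V}$ be a probability density with $\nabla^2V\succeq I/v$. Then $\mathrm{Var}(g)\le v\,\E\|\nabla g\|^2$. For each one-dimensional coordinate marginal $e^{-\psi}$, the function $\psi(z)-z^2/(2v)$ is convex.

\medskip\noindent\textbf{Contraction} \citep{C00,FGP20}. Let $e^{-\psi_1}$ and $e^{-\psi_2}$ be probability densities on $\R$ with finite variances. If $\kappa_1z^2/2-\psi_1$ and $\psi_2-\kappa_2z^2/2$ are convex, with $\kappa_1,\kappa_2>0$, then the increasing map that pushes the first density to the second is $\sqrt{\kappa_1/\kappa_2}$-Lipschitz.

\medskip\noindent\textbf{Langevin semigroups} \citep[Chapter~3]{BGL14}. If $V$ is smooth and $e^{-V}$ is integrable, the diffusion $dY=-\nabla V(Y)\,dt+\sqrt2\,dW$ does not explode. Its semigroup is $e^{t\mathcal L}$, where $\mathcal L$ is self-adjoint on $L^2(e^{-V})$ and $-\langle g,\mathcal Lg\rangle=\int\|\nabla g\|^2e^{-V}$.

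\medskip\noindent\textbf{Hellinger distance.} The metric given by $\Hel^2(P,Q)=1-\int\sqrt{dP\,dQ}$ satisfies $2\Hel^2\le\KL\le\chi^2$ and $\mathrm{TV}\le\sqrt2\,\Hel$.

\section{Compression Analysis}\label{app:main}

\subsection{Free energy of a reference chain}

Throughout, $\alpha\le1/4$ and $\epsilon\le v_0$. A \emph{state} is a pair $x=(S,\beta)$ in which, for $j\notin S$, the coordinate $\beta_j$ records the value that the weight had when it was removed. Let $\Pi x$ be $\beta$ with these coordinates set to zero. Algorithm~\ref{alg} is a Markov chain on states whose iterate is $\Pi x$. Its pruning kernel $Q_k$ only shrinks $S$.

The \emph{reference chain} has the same initial law and the same kernels $Q_k$. Its sampling kernel $P_k$ runs, for time $\epsilon$, the Langevin diffusion in the coordinates $\beta_S$ with potential
\[
V_k(\beta)=\tau L(\beta)+\sum_{j\in S}\frac{(\beta_j-c_{kj})^2}{2v_{kj}} .
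\]
Here $L$ is evaluated at $\beta$ and not at $\Pi x$.

Let $g_{kj}$ be the density of $\N(c_{kj},v_{kj})$. Let $\tilde\nu_k$ be the product law on states whose $j$th factor has density $\delta_{kj}g_{kj}(\beta_j)$ on $\{j\in S\}$, and density
\[
\sum_{i<k:\ j\text{ exposed at step }i}q\,\delta_{ij}\,\one\{|\beta_j|\le\theta\sqrt{v_i}\}\,g_{ij}(\beta_j)\qquad\text{on }\{j\notin S\}.
\]
Since $q\alpha=1-e^{-\rho}$, this is a probability measure, and $\Pi$ maps it to $\nu_k$. Put $\pi_k=e^{-\tau L}\tilde\nu_k$, a measure of mass at most one. The kernel $P_k$ is reversible for $\pi_k$. For a law $\mu=f\pi_k$ on states, define
\[
\tilde F_k(\mu)=\tau\E_\mu L+\KL(\mu\|\tilde\nu_k)=\int f\log f\,d\pi_k\ \ge0 .
\]

The first lemma shows that a weight with small leverage can avoid zero only by being large.

\begin{lemma}\label{le:one}
Let $y$ have density proportional to $\exp(-U(y)-\|y-c\|^2/(2v))$, where $-\tau A\preceq\nabla^2U\preceq\tau A$ for a fixed $A\succeq0$. Let $\xi=(\tau A)^{1/2}y+\N(0,I)$, with independent noise. Put $B=2\tau vA$, and define the leverage $h_j=[B(I+B)^{-1}]_{jj}$. Fix $j$, $\bar c\in\R$ and $J,\theta>0$, and let $Z=(y_j-\bar c)/\sqrt v$ and $\alpha=\PP(|\N(0,1)|\le\theta)$. Then
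\begin{align}
\tfrac12\E[Z^2\wedge J\mid\xi]&\ge\tfrac12(1-h_j)-3/J,\label{eq:one-a}\\
\Big(\frac{\PP(|Z|\le\theta\mid\xi)}{\alpha}\wedge1\Big)+\tfrac12\E[Z^2\wedge J\mid\xi]&\ge\tfrac32(1-h_j)-3/J.\label{eq:one-b}
\end{align}
\end{lemma}

\begin{proof}
Conditioning on $\xi$ adds $\frac12\|\xi-(\tau A)^{1/2}y\|^2$ to the potential. Hence $z=(y-\bar c\,e_j)/\sqrt v$ has a conditional density $e^{-V}$ with $I\preceq\nabla^2V\preceq I+B$. Let $e^{-\psi}$ be its $j$th marginal. Then $\psi(t)-t^2/2$ is convex.

For an upper bound on the curvature of $\psi$, let $u=(I+B)^{-1}e_j/(1-h_j)$. Then $u_j=1$ and $u^\top(I+B)u=1/(1-h_j)$. Therefore
\[
\exp\Big(\frac{t^2}{2(1-h_j)}-\psi(t)\Big)=\int_{\{z_j=0\}}\exp\Big(\frac{t^2}{2(1-h_j)}-V(z+tu)\Big)dz .
\]
The integrand is log-convex in $t$, and so is the integral, by H\"older's inequality.

Apply the contraction theorem in both directions. It shows that, given $\xi$, the variable $Z$ is the image of $G\sim\N(0,1)$ under an increasing map with slopes in $[\sqrt{1-h_j},1]$. If this map vanishes at $t_0$, then
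\[
\sqrt{1-h_j}\,|G-t_0|\le|Z|\le|G-t_0| .
\]
Put $\gamma=\min(t_0^2/2,1)$, and let $\phi$ be the standard normal density. The upper bound on $|Z|$ gives
\begin{equation}\label{eq:small}
\PP(|Z|\le\theta\mid\xi)\ge e^{-t_0^2/2}\int_{-\theta}^\theta\phi(t)\cosh(tt_0)\,dt\ge\alpha(1-\gamma).
\end{equation}
The quantity $\E[(G-t_0)^2\wedge J]$ is nondecreasing in $|t_0|$. Also $t\wedge J\ge t-t^2/(4J)$ and $\E(G-\sqrt{2\gamma})^4\le19$. The lower bound on $|Z|$ thus gives
\begin{equation}\label{eq:large}
\E[Z^2\wedge J\mid\xi]\ge(1-h_j)(1+2\gamma)-5/J .
\end{equation}
This proves \eqref{eq:one-a}. By \eqref{eq:small} and \eqref{eq:large}, the left side of \eqref{eq:one-b} is at least $\frac32-h_j(\frac12+\gamma)-3/J$, and $\gamma\le1$.
\end{proof}

For a state and $j\in S\cap\mathcal X_l$, let $h_j$ be the $j$th diagonal entry of $B_l(I+B_l)^{-1}$ in \eqref{eq:deff}, with $v=v_k$. These numbers sum to $d(S,\beta;v_k)$. The next lemma transfers Lemma~\ref{le:one} to a law that may be far from equilibrium.

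\begin{lemma}[Local stationarity]\label{le:local}
Let $\tilde F_k(\mu)<\infty$, $\mu'=\mu P_k$ and $\Delta=\tilde F_k(\mu)-\tilde F_k(\mu')$. Then $\Delta\ge0$. Fix $j\notin\mathcal C$ and $\bar c\in\R$, and put $z_j=(\beta_j-\bar c)/\sqrt{v_k}$ and $\mathsf e=3\sqrt\alpha+12\sqrt{v_k\Delta/(\epsilon\alpha)}$. Then
\begin{align*}
\E_{\mu'}\big[\one_{j\in S}\,\tfrac12z_j^2\big]&\ge\tfrac12\E_{\mu'}[\one_{j\in S}(1-h_j)]-\mathsf e,\\
\E_{\mu'}\big[\one_{j\in S}\big(\alpha^{-1}\one\{|z_j|\le\theta\}+\tfrac12z_j^2\big)\big]&\ge\tfrac32\E_{\mu'}[\one_{j\in S}(1-h_j)]-\mathsf e .
\end{align*}
\end{lemma}

\begin{proof}
Write $P=P_k$ and $\mu=f\pi_k$, so that $\mu'=(Pf)\pi_k$. Put $u=\sqrt{Pf}$ and $g=P\sqrt f$. Norms are taken in $L^2(\pi_k)$. We have $0\le g\le u$ and $\|u\|=1$.

\emph{Step 1: $u$ is close to a function with small gradient.} Under any probability measure, Jensen's inequality gives
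\[
\E[f\log f]-\E f\log\E f\ge\E f\,\log\frac{\E f}{(\E\sqrt f)^2}\ge\E f-(\E\sqrt f)^2 .
\]
Apply this under $P(x,\cdot)$ and integrate against $\pi_k$. This yields
\[
\Delta\ge\|u\|^2-\|g\|^2=\|\sqrt f\|^2-\|P\sqrt f\|^2\ge0 .
\]
Since $(u-g)^2\le u^2-g^2$, we get $\|u-g\|^2\le\Delta$. For fixed $(S,\beta_{S^c})$, the kernel $P$ is a Langevin semigroup at time $\epsilon$. The spectral theorem and the inequality $te^{-t}\le1-e^{-t}$ therefore give
\[
2\epsilon\int\|\nabla_Sg\|^2d\pi_k\le\|\sqrt f\|^2-\|P\sqrt f\|^2\le\Delta .
\]

\emph{Step 2: $u$ is nearly constant on log-concave components.} Let $j\in\mathcal X_l$ and $y=\beta_{S\cap\mathcal X_l}$. Under $\pi_k$, condition on $S$ and on all coordinates other than $y$. By Assumption~\ref{as:curv}, the law of $y$ is as in Lemma~\ref{le:one}, with $A$ a principal submatrix of $A_l$. Extend $\pi_k$ by the corresponding variable $\xi$. Let $\mathcal G$ be generated by $S$, $\xi$ and the coordinates other than $y$. Then $h_j$ is $\mathcal G$-measurable.

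Put $\bar u=\E_{\pi_k}[g\mid\mathcal G]$, so that $\|\bar u\|\le1$. Given $\mathcal G$, the potential of $y$ has Hessian at least $I/v_k$. The variance inequality of Appendix~\ref{app:tools} gives $\|g-\bar u\|^2\le v_k\Delta/(2\epsilon)$. As $\epsilon\le v_k$,
\[
\|u-\bar u\|\le\omega:=2\sqrt{v_k\Delta/\epsilon}.
\]

\emph{Step 3: transfer.} For bounded $\varphi$, the Cauchy--Schwarz inequality gives
\begin{equation}\label{eq:transfer}
\Big|\int\varphi\,(u^2-\bar u^2)\,d\pi_k\Big|\le2\omega\|\varphi\|_\infty .
\end{equation}
Let $\mathcal E=\{j\in S,\ |z_j|\le\theta\}$ and $\mathcal R=\int\bar u^2\,\big(\pi_k(\mathcal E\mid\mathcal G)/\alpha\wedge1\big)\,d\pi_k\le1$. Then
\[
\sqrt{\mu'(\mathcal E)}=\|u\one_{\mathcal E}\|\ge\|\bar u\one_{\mathcal E}\|-\omega\ge\sqrt{\alpha\mathcal R}-\omega,
\]
and hence $\mu'(\mathcal E)/\alpha\ge\mathcal R-2\omega/\sqrt\alpha$.

Multiply \eqref{eq:one-b} by $\bar u^2\one_{j\in S}$ and integrate. Use the last bound for its first term. Use \eqref{eq:transfer} for $\frac12\one_{j\in S}(z_j^2\wedge J)$ and for $\frac32\one_{j\in S}(1-h_j)$. This proves the second claim with error
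\[
3/J+2\omega/\sqrt\alpha+J\omega+3\omega,
\]
which is at most $\mathsf e$ for $J=\alpha^{-1/2}$. The first claim follows from \eqref{eq:one-a} in the same way.
\end{proof}

Let $\mu_k$ be the law of the reference chain before step $k$, and put $\tilde d_k=\E_{\mu_kP_k}\,d(S,\beta;v_k)$.

\begin{lemma}[Cost of pruning]\label{le:step}
For every $k\le K$,
\[
\tilde F_k(\mu_k)\le F_0(\mu_0)+\frac{\|\beta^\circ\|_1}{2s}+\frac32\rho\sum_{i<k}\tilde d_i+(T+1)(3p+39p^2v_K)\sqrt\alpha .
\]
\end{lemma}

\begin{proof}
Fix a step $k$ and put $\bar\rho=1-e^{-\rho}=q\alpha$. For $j\notin\mathcal C$, completing the square gives
\[
\log\frac{g_{kj}(\beta_j)}{g_{k+1,j}(\beta_j)}=\frac\rho2-\frac{\bar\rho}2z_j^2+\iota_{kj},\qquad\iota_{kj}=\frac{(c_{k+1,j}-c_{kj})^2}{2(v_{k+1}-v_k)} .
\]
Here $z_j=(\beta_j-\bar c_{kj})/\sqrt{v_k}$ for a constant $\bar c_{kj}$, which is zero when $j$ is exposed. Since $|c_{k+1,j}-c_{kj}|\le(v_{k+1}-v_k)/s$ and $c_{kj}$ moves monotonically towards zero,
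\begin{equation}\label{eq:iota}
\sum_{k,j}\iota_{kj}\le\frac1{2s}\sum_{k,j}|c_{k+1,j}-c_{kj}|\le\frac{\|\beta^\circ\|_1}{2s}.
\end{equation}

The $j$th factors of $\tilde\nu_kQ_k$ and $\tilde\nu_{k+1}$ agree on $\{j\notin S\}$. They agree everywhere if $j\in\mathcal C$. With $I_j=\one\{|z_j|\le\theta\}$, it follows that
\begin{equation}\label{eq:ratio}
\log\frac{d(\tilde\nu_kQ_k)}{d\tilde\nu_{k+1}}=\sum_{j\in S\setminus\mathcal C}\Big[\frac\rho2-\frac{\bar\rho}2z_j^2+\iota_{kj}+\one\{j\text{ exposed}\}\big(\rho+\log(1-qI_j)\big)\Big].
\end{equation}

Let $\mu'=\mu_kP_k$, so that $\mu_{k+1}=\mu'Q_k$. The kernel $Q_k$ does not change $L(\beta)$, and $\KL(\mu'Q_k\|\tilde\nu_kQ_k)\le\KL(\mu'\|\tilde\nu_k)$. Thus $\tilde F_{k+1}(\mu_{k+1})-\tilde F_k(\mu')$ is at most the expectation of \eqref{eq:ratio} under $\mu'Q_k$.

Average first over the pruning coins, and put $\rho'=(1-q)\bar\rho$. An exposed index that is present before pruning contributes
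\[
(1-qI_j)\Big[\frac32\rho-\frac{\bar\rho}2z_j^2+\log(1-qI_j)\Big]\le\frac32\rho-\rho'\Big(\frac{I_j}\alpha+\frac{z_j^2}2\Big).
\]
An index that is not exposed contributes at most $\frac12\rho-\frac12\rho'z_j^2+\iota_{kj}$. Now apply Lemma~\ref{le:local}, and use $\rho(1-q-\rho)\le\rho'\le\rho$. In both cases the expected contribution is at most
\[
\tfrac32\rho\,\big(\E_{\mu'}[\one_{j\in S}h_j]+q+\rho\big)+\rho\,\mathsf e+\iota_{kj}.
\]
Summing over $j$, and recalling that $\tilde F_k(\mu')=\tilde F_k(\mu_k)-\Delta$, we obtain
\[
\tilde F_{k+1}(\mu_{k+1})-\tilde F_k(\mu_k)\le\frac32\rho\,\tilde d_k+\sum_j\iota_{kj}+\rho p\Big(\frac32(q+\rho)+3\sqrt\alpha\Big)+12\rho p\sqrt{\frac{v_k\Delta}{\epsilon\alpha}}-\Delta .
\]
Whatever the value of $\Delta$, the last two terms sum to at most $36\rho^2p^2v_k/(\epsilon\alpha)$. This is why no mixing is needed. Finally, $\frac32(q+\rho)\le3\rho/\alpha\le3\rho v_k/(\epsilon\alpha)$ and $\rho/(\epsilon\alpha)=\sqrt\alpha$. Sum over the steps, using $\rho K\le T+1$ and \eqref{eq:iota}.
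\end{proof}

\subsection{From the reference chain to SGLD}

Let $\alpha=\Lambda^{-C_1}$ and $\eta_1=\Lambda^{-12}$. We write $\poly$ for any quantity bounded by $(C_1\Lambda)^C$, where $C$ depends only on $a$. Since $\Lambda\ge2$, any such quantity times $\alpha^{1/4}$ is below $\eta_1/4$ once $C_1$ is large enough in terms of $a$. Note that $\log K\le\poly$ and $\theta\le2\alpha$.

\begin{lemma}[Uniform bound]\label{le:ball}
There is $R\le\poly$ such that, with probability at least $1-\eta_1/2$, the reference chain satisfies $\|\beta\|\le R$ at every step.
\end{lemma}

\begin{proof}
Write $\mu_0=f_0\pi_0$. Since $t\log t\ge-1$, we have $\E_{\mu_0}(\log f_0)_+\le\Lambda+1$. With $\Gamma=4(\Lambda+1)/\eta_1$, the event $\{\log f_0>\Gamma\}$ has probability at most $\eta_1/4$. Discard it. The remaining measure is at most $e^\Gamma\pi_0$.

We have $\pi_kP_k=\pi_k$. By \eqref{eq:ratio}, $\pi_kQ_k\le\exp(\frac32\rho p+\sum_j\iota_{kj})\,\pi_{k+1}$. After $k$ steps the remaining measure is therefore at most $e^{\Gamma'}\tilde\nu_k$, where
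\[
\Gamma'=\Gamma+\tfrac32p(T+1)+\|\beta^\circ\|_1/(2s)\le\poly .
\]
Let $\bar v=\max_jv_{Kj}$. Gaussian concentration gives
\[
\tilde\nu_k\big(\|\beta\|>\|\beta^\circ\|+\sqrt{\bar v}\,(2\sqrt p+t)\big)\le e^{-t^2/2}.
\]
Choose $t^2=2\Gamma'+2\log(4(K+1)/\eta_1)$ and take a union bound over $k$. Since $Q_k$ does not change $\beta$, the bound also covers the half steps.
\end{proof}

\begin{lemma}[Discretization]\label{le:disc}
The laws of the state trajectories of Algorithm~\ref{alg} and of the reference chain, including half steps, are within total variation distance $\eta_1$.
\end{lemma}

\begin{proof}
Every reachable state has $\|\beta-\Pi x\|\le\theta\sqrt{pv_K}$. Fix such a state with $\|\beta\|\le R$. We compare the two sampling kernels in three stages.

First, let $Y_t=\beta_S-t\nabla_SV_k(\beta)+\sqrt2\,W_t$. By Girsanov's theorem, with localization, the relative entropy of the law of $Y_\epsilon$ with respect to $P_k(x,\cdot)$ is at most
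\[
\frac14\int_0^\epsilon\E\|\nabla_SV_k(Y_t,\beta_{S^c})-\nabla_SV_k(\beta)\|^2dt\le\poly\cdot\epsilon^2 .
\]
The last inequality uses Assumption~\ref{as:growth} and the moments of the Gaussian vector $Y_t$.

Second, replace $\nabla_SL(\beta)$ by $\nabla_SL(\Pi x)$ in $Y_\epsilon$. This shifts a Gaussian of covariance $2\epsilon I$ by at most $\poly\cdot\epsilon\theta$, at a cost of $\poly\cdot\epsilon\theta^2$ in relative entropy.

Third, the stochastic gradient shifts this Gaussian by $-\epsilon\Xi$, where $\Xi=\tau\nabla_S(\ell_i-L)(\Pi x)$ has mean zero and norm at most $\poly$. Let $\Xi'$ be an independent copy. The $\chi^2$ divergence of the resulting mixture from the Gaussian equals
\[
\E\,e^{\epsilon\langle\Xi,\Xi'\rangle/2}-1\le\poly\cdot\epsilon^2,
\]
because $e^t\le1+t+t^2$ for $|t|\le1$.

By \eqref{eq:param} and the triangle inequality, the two sampling kernels have squared Hellinger distance at most $\poly\cdot\alpha^4$.

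Modify the algorithm so that it uses $P_k$ whenever $\|\beta\|>R$. The bound then holds at every reachable state. By induction on the steps, the trajectory laws of the modified and reference chains satisfy $1-\Hel^2\ge(1-\poly\cdot\alpha^4)^K$. Since $K\le(T+1)\alpha^{-7/2}$, their total variation distance is at most $\poly\cdot\alpha^{1/4}\le\eta_1/4$. The modified chain coincides with the algorithm unless it leaves the ball. By Lemma~\ref{le:ball}, this has probability at most $\eta_1/2+\eta_1/4$.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem~\ref{th:main}}]
The norm bound follows from Lemmas~\ref{le:ball} and~\ref{le:disc}, with $C_2$ chosen after $C_1$.

Let $\mu_k^R$ be $\mu_k$ conditioned on $\|\beta\|\le R$, and let $\hat\mu_k$ be its image under $\Pi$. By the same lemmas, $\hat\mu_k$ is within $2\eta_1\le\eta$ of the law of $\beta^{(k)}$.

Split $\mu_k$ into its conditional laws inside and outside the ball. The average of their free energies equals $\tilde F_k(\mu_k)$ plus the entropy of the split, which is at most $2\sqrt{\eta_1}$. Both free energies are nonnegative. Moreover $\tilde F_k(\mu_k)\le4\Lambda^2$, by Lemma~\ref{le:step} and $d\le p$. Hence
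\[
\tilde F_k(\mu_k^R)\le\frac{\tilde F_k(\mu_k)+2\sqrt{\eta_1}}{1-\eta_1}\le\tilde F_k(\mu_k)+8\Lambda^2\eta_1+4\sqrt{\eta_1}.
\]
The map $\Pi$ does not increase relative entropy, and on the ball it changes $\tau L$ by at most $\poly\cdot\theta$. Thus $F_k(\hat\mu_k)\le\tilde F_k(\mu_k^R)+\poly\cdot\theta$.

It remains to compare the effective dimensions. By Weyl's inequality and Assumption~\ref{as:curv}, on the ball
\[
|d(S,\beta;v_i)-d(S,\Pi x;v_i)|\le\poly\cdot\theta .
\]
Since $0\le d\le p$, Lemmas~\ref{le:ball} and~\ref{le:disc} give $\tilde d_i\le\E d_i+2p\eta_1+\poly\cdot\theta$.

Inserting these bounds into Lemma~\ref{le:step} proves \eqref{eq:main} with last term $13\Lambda^2\eta_1+4\sqrt{\eta_1}+\poly\cdot\sqrt\alpha$. This is at most $1/\Lambda\le\eta$.
\end{proof}

\subsection{Compression of a trained network}

\begin{proof}[\textbf{Proof of Theorem~\ref{th:compress}}]
Put $v_*=v_0e^T$, so that $s\|\beta^\circ\|_1=mv_*$. The hypotheses give
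\[
\tau L(\beta^\circ)\le m,\qquad\frac{\|\beta^\circ\|_1}{2s}=\frac{\zeta m}2,\qquad(r+1)T\le\zeta m,\qquad\tau bv_*\le\frac\zeta T .
\]
Under $\nu_0$, each coordinate of $\beta-\beta^\circ$ is Gaussian, with mean and standard deviation at most $e^{-T/2}\|\beta^\circ\|_1$ in absolute value. Take $C_3$ large. Then $T\ge12$ and $pe^{-T}\le0.05$, and Assumption~\ref{as:growth} gives
\[
F_0(\mu_0)=\tau\E_{\nu_0}L\le\tau L(\beta^\circ)+1 .
\]
Theorem~\ref{th:main} now applies with $\Lambda$ a fixed power of $\Lambda_0$, and we may assume $e^\rho\le1.05$. Choose $C_4$ so that $\Lambda_0^{C_4}\ge\Lambda^{C_2}$. Let $\Phi$ be the right side of \eqref{eq:main} at $k=K$. It is finite and bounds every $F_k(\hat\mu_k)$.

An index $j$ is exposed as soon as $v_k\ge s|\beta_j^\circ|$. Hence $\delta_{kj}\le(v_0+e^\rho s|\beta_j^\circ|)/v_k$, and $(e-1)\sum_j\delta_{kj}\le2mv_*/v_k$. By \eqref{eq:control} and $p\eta\le1$,
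\begin{equation}\label{eq:size}
\E_{\hat\mu_k}\|\beta\|_0\le\Phi+2mv_*/v_k,\qquad\E|S_k|\le\Phi+1+2mv_*/v_k .
\end{equation}

On the ball, \eqref{eq:split} and Weyl's inequality give $d(S,\beta;v)\le r+2\tau vb|S|$. Indeed, the $r$ largest eigenvalues contribute at most one each, and the others contribute at most the trace of $2\tau vA''$ on $S$. Leaving the ball adds at most $p\eta\le1$ to the expectation. Therefore
\[
\E d_k\le r+1+2\tau b\,\big(v_k(\Phi+1)+2mv_*\big).
\]
Use $\rho K\le2T$ and $\rho\sum_{k<K}v_k\le v_K\le2v_*$ in the definition of $\Phi$:
\begin{align*}
\Phi&\le\tau L(\beta^\circ)+2+\frac{\zeta m}2+3(r+1)T+6\tau bv_*(\Phi+1)+12\,T\tau bv_*m\\
&\le\tau L(\beta^\circ)+16\,\zeta m+\frac\zeta2\,\Phi .
\end{align*}
It follows first that $\Phi\le34m$, and then that $\Phi\le\tau L(\beta^\circ)+33\zeta m$. Since $v_K\ge v_*$, the bounds \eqref{eq:control} and \eqref{eq:size} give \eqref{eq:compress} for $\hat\mu_K$.
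\end{proof}

\subsection{Equilibria of empirical Bayes}

\begin{proof}[\textbf{Proof of Theorem~\ref{th:eb}}]
Let $S=\mathrm{supp}\,\beta$. Under the posterior, introduce $\xi$ and $\mathcal G$ for layer $l$ as in the proof of Lemma~\ref{le:local}. For $j\in S\cap\mathcal X_l$, let $R_j$ be the conditional density of $\beta_j/\sqrt v$ at zero given $\mathcal G$, divided by $\phi(0)$. This density is continuous. Letting $\theta\to0$ and $J\to\infty$ in \eqref{eq:one-b} gives
\begin{equation}\label{eq:exact}
R_j+\frac{\E[\beta_j^2\mid\mathcal G]}{2v}\ge\frac32(1-h_j).
\end{equation}

Let $\mathcal Z$ be the normalizing constant of the posterior. Let $\mathcal Z_j$ be the integral of $e^{-\tau L}$ at $\beta_j=0$ against the prior of the other weights. Integrating the joint density at $\beta_j=0$ gives $\E[\one_{j\in S}R_j]=\delta\mathcal Z_j/\mathcal Z$, while $\PP(j\notin S)=(1-\delta)\mathcal Z_j/\mathcal Z$.

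Put $\bar m=\E\|\beta_l\|_0$. Sum \eqref{eq:exact} over $j\in S\cap\mathcal X_l$, take expectations, and use the second equation of \eqref{eq:eb}:
\[
\frac\delta{1-\delta}(p_l-\bar m)+\frac{\bar m}2\ge\frac32\bar m-\frac32\E d_l,\qquad\text{that is,}\qquad\frac{\bar m-\delta p_l}{1-\delta}\le\frac32\E d_l .
\]
By the first equation of \eqref{eq:eb}, $\bar m-\delta p_l=\bar m\,(p_l-1)/(2p_l-1)\ge\frac25\bar m$. Hence $\bar m\le\frac{15}4\E d_l$.
\end{proof}

\section{Proofs for the Applications}\label{app:ex}

\begin{proof}[\textbf{Proof of Proposition~\ref{pr:sharp}}]
In each case there is one layer and $A_1=\nabla^2L$.

(a) Take $\tau=1$ and $L(\beta)=\frac\kappa2\sum_{j\le r}(\beta_j-1)^2$, so that $d\le r$. Then $\int e^{-L}d\nu_k=\mathcal Z_k^r$, where
\[
\mathcal Z_k=(1-e^{-\rho k})\,e^{-\kappa/2}+\frac{e^{-\rho k}}{\sqrt{1+\kappa v_k}}\exp\Big(-\frac\kappa{2(1+\kappa v_k)}\Big).
\]
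Let $\mu_0$ be the posterior for $\nu_0$. Every law $\mu$ satisfies $F_K(\mu)-F_0(\mu_0)\ge r\log(\mathcal Z_0/\mathcal Z_K)$. As $\kappa\to\infty$, uniformly in $\rho K\in[T,T+1]$,
\[
\log\frac{\mathcal Z_0}{\mathcal Z_K}=\frac32\rho K-\frac1{2v_0}+\frac1{2v_K}+o(1).
\]
Take $v_0$ large and then $\kappa$ large.

(b) Let $\beta^\circ$ have $2m$ entries equal to $1/(2m)$ and the rest zero, and take $L=\frac b2\|\beta-\beta^\circ\|^2$. A vector with at most $m$ nonzero weights misses at least $m$ of these entries, so its loss is at least $b/(8m)$. For the second claim, use the loss in (a), for which fewer than $r$ weights force $L\ge\kappa/2$.

(c) Take
\[
L(\beta)=\frac12\sum_{j\le r}\Big(\beta_j-\frac1{2m_1}\Big)^2+\frac12\Big(\sum_{j>r}\beta_j-1\Big)^2,
\]
with $\beta_j^\circ=1/(2m_1)$ for $j\le r$ and $\beta_j^\circ=1/(p-r)$ otherwise. The Hessian has unit diagonal and rank $r+1$.

When $t$ of the last $p-r$ weights survive, symmetry shows that retraining makes each of them $1/t$. If $t<2m_1$, they are larger than every survivor among the first $r$ weights. Hence at least $2m_1-1$ of them remain as long as any of the first $r$ does. When only $m_1$ weights are left, the first $r$ have all been deleted, and $L\ge r/(8m_1^2)$.

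Now apply Theorem~\ref{th:compress} with rank $r+1$, $b=0$, $\zeta=1$, $\lambda=\eta=p^{-10}$, $\Lambda_0=p^{10}$ and $m=\lceil(r+2)T\rceil$. By Markov's inequality, with probability at least $0.8-\eta$ the output has at most $360m$ weights and loss at most $330p^{-10}$. For $C$ large, $360m\le m_1$.
\end{proof}

\begin{proof}[\textbf{Proof of Corollary~\ref{co:res}}]
Constants in this proof depend only on $n$, $H$ and $W$. The network has the form of Section~\ref{sec:deep}. The columns of $X_{il}$ are the vectors $u_{lj}\tanh\langle w_{lj},(x_{l-1},1)\rangle$ for the $i$th example. By the chain rule, \eqref{eq:net} is valid with
\[
\kappa_l=O(1)\cdot\Big(1+\sum_{l'>l}\|\beta_{l'}\|_1\Big)^{2H}.
\]
Assumptions~\ref{as:growth} and~\ref{as:curv} hold with $a=O(1)$ and $M$ polynomial in $p$. We may thus take $\Lambda_0=\Lambda_1^{O(1)}$ in Theorem~\ref{th:compress}. Then $T=O(\log\Lambda_1)$, and $\kappa_l\le\Lambda_1^{O(1)}$ on the ball of radius $\Lambda_0^{C_4}$.

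Since $\tanh$ is analytic near $[-W,W]$, polynomials of degree $g$ approximate it there with uniform error $O(e^{-cg})$ for some $c>0$. For every $\beta$, all the vectors $x_{l-1}$ lie in the cube. Every column of $X_l$ is therefore within $O(e^{-cg})$ of the space obtained by evaluating $\R^n$-valued polynomials of degree at most $g$ at these vectors. This space has dimension at most $n(g+1)^n$. By \eqref{eq:rb}, condition \eqref{eq:split} holds with
\[
r=Hn(g+1)^n,\qquad b=\Lambda_1^{O(1)}e^{-2cg}.
\]
Choose $g=O(\log\Lambda_1)$ so that $b\|\beta^\circ\|_1^2Tp^2\le\lambda$. For $C$ large we have $m\ge(r+1)T/\zeta$, and in particular $1/\zeta\le m\le p$. All hypotheses of Theorem~\ref{th:compress} now hold.
\end{proof}

\end{document}
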